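# The Cost of an Unbound Variable: Lower Bounds for Inseparability-Invariant SPARQL Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corman and Xiao give five requirements for a semantics of SPARQL over a knowledge base (KB), including agreement with certain answers and with standard SPARQL. They ask whether more requirements can be met, and leave data complexity and first-order rewritability open. We add two requirements, both satisfied by the W3C entailment regime. The first is that OPTIONAL keeps the solutions it cannot extend, even under projection. The second is that KBs with the same certain answers over a signature have the same SPARQL answers over it. If the second is imposed for every signature, no semantics meets the extended list. If it is imposed for one public signature, to which queries are confined, such semantics exist, but all are expensive on one query with two triple patterns. For suitable fixed TBoxes, its data complexity is P-hard in DL-Lite$_R$, with no first-order rewriting, and ExpTime-hard in ELH with transitive roles. Suppose also that a TBox sharing no name with a query does not affect it. Then the same query is ExpTime-hard when a DL-Lite$_R$ TBox is part of the input, and undecidable for a fixed DL-Lite$_R$ TBox with transitive roles. One semantics meets all the requirements and matches the three complexity bounds.

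## 1 Introduction

The OPTIONAL operator of SPARQL leaves a variable unbound when part of a query has no match. Over a knowledge base (KB), it is not obvious when this should happen, because the background theory may assert the existence of objects that the data does not name.

Corman and Xiao [8] approach the problem through *requirements*. A semantics should return the certain answers to unions of conjunctive queries (UCQs), should return the standard answers when the TBox is empty, and should have three further structural properties. They propose to evaluate queries over a canonical model. They close by asking whether a longer list of requirements can still be met, and what can be said about data complexity and first-order (FO) rewritability.

Example 1 suggests an addition to the list. Its query is taken from [1,8].

**Example 1.**

- $\mathcal A=\{\mathtt{teachesTo(Alice,Bob)},\ \mathtt{knows(Bob,Carol)},\ \mathtt{Tutor(Alice)}\}$
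- $\mathcal T=\{\mathtt{Tutor}\sqsubseteq\exists\mathtt{tutors},\ \mathtt{tutors}\sqsubseteq\mathtt{teachesTo}\}$
- $q_0=\mathrm{SELECT}_{\{x,z\}}(\mathtt{teachesTo}(x,y)\ \mathrm{OPT}\ \mathtt{knows}(y,z))$

Over $\mathcal A$ alone, the only answer is $\{x\mapsto\mathtt{Alice},z\mapsto\mathtt{Carol}\}$. In the vocabulary of the query, the TBox adds only that Alice teaches someone, which was already known. It changes the certain answers of no UCQ over that vocabulary. Yet the semantics of [8] returns a second row, $\{x\mapsto\mathtt{Alice}\}$.

Names that users never query are routinely introduced by normalization and removed by module extraction. One would like such operations to preserve SPARQL answers whenever they preserve certain answers. This article determines what that costs. The lower bounds hold for *every* semantics with the stated properties, and they all use the query $q_0$.

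The sharpest contrast arises in ELH with transitive roles, a fragment of OWL 2 EL. Certain answers to UCQs and SPARQL answers over plain graphs both have polynomial data complexity. Suppose a semantics agrees with both, keeps unmatched solutions, and depends only on the certain answers over the public vocabulary. We show that it is then ExpTime-hard in the size of the data alone. In particular, it has no polynomial-time algorithm.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 states the requirements and shows that their unrestricted form is inconsistent. Section 5 shows that they can be met for a fixed public signature. Section 6 gives the complexity results. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graphs and SPARQL

A *graph* is a possibly infinite set of atoms $A(d)$ and $r(d,d')$, where $A$ is a concept name and $r$ a role name. Its elements are either *individuals* or *anonymous*. An ABox is a finite graph over individuals. A *signature* $\Sigma$ is a set of concept and role names. We write $G|_\Sigma$ for the set of $\Sigma$-atoms of $G$, and $\mathsf{sig}(\cdot)$ for the names that occur in an object.

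Homomorphisms are the identity on individuals. We write $G\rightsquigarrow H$ if every finite subgraph of $G$ has a homomorphism to $H$. We write $(G,w)\rightsquigarrow(H,b)$ if these homomorphisms can be chosen to send $w$ to $b$.

Queries are built from triple patterns with SELECT, UNION, JOIN and OPT. The set $\mathsf{sparqlAns}(q,G)$ of answers is defined by the usual set semantics [16]. In particular, $q_1\ \mathrm{OPT}\ q_2$ returns the unions of compatible answers to $q_1$ and $q_2$, and the answers to $q_1$ that are compatible with no answer to $q_2$.

A *pattern* is a join of triple patterns, and its answers are called *matches*. A conjunctive query (CQ) is a pattern, possibly under one SELECT. A UCQ is a union of CQs with the same projected variables.

The family $\mathsf{adm}(q)$ of *admissible* variable sets is defined as in [8]:

- $\mathsf{adm}(t)=\{\mathsf{vars}(t)\}$ for a triple pattern $t$;
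- $\mathsf{adm}(\mathrm{SELECT}_X\,q)=\{X\cap Y\mid Y\in\mathsf{adm}(q)\}$;
- $\mathsf{adm}(q_1\ \mathrm{JOIN}\ q_2)=\{X_1\cup X_2\mid X_i\in\mathsf{adm}(q_i)\}$;
- $\mathsf{adm}(q_1\ \mathrm{OPT}\ q_2)=\mathsf{adm}(q_1)\cup\mathsf{adm}(q_1\ \mathrm{JOIN}\ q_2)$;
- $\mathsf{adm}(q_1\ \mathrm{UNION}\ q_2)=\mathsf{adm}(q_1)\cup\mathsf{adm}(q_2)$.

By induction, every answer over a graph has an admissible domain.

### 2.2 KBs, Certain Answers and Inseparability

A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox and an ABox. All KBs are assumed satisfiable. We use three description logics (DLs).

- **DL-Lite$_R$** [6] has inclusions and disjointness axioms between concepts of the form $A$ or $\exists R$, and between roles. A role $R$ is a role name or its inverse.
- **DL-Lite$_R^+$** adds transitivity axioms $\mathsf{trans}(r)$.
- **ELH$^+$** has the axioms $A\sqsubseteq B$, $A_1\sqcap A_2\sqsubseteq B$, $A\sqsubseteq\exists r.B$, $\exists r.A\sqsubseteq B$, $r\sqsubseteq s$ and $\mathsf{trans}(r)$, over concept and role names.

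A model of $\mathcal K$ is *canonical* if it has a homomorphism to every model of $\mathcal K$. The chase yields one, denoted $\mathsf{can}(\mathcal K)$. For a name outside $\mathsf{sig}(\mathcal T)$, the atoms of $\mathsf{can}(\mathcal K)$ are those of $\mathcal A$. Its atoms over individuals form the *entailed graph* $\mathsf{ent}(\mathcal K)$.

The certain answers $\mathsf{certAns}(q,\mathcal K)$ to a UCQ are its answers over any canonical model that take only individuals as values. Their data complexity is polynomial in all three DLs [15]. In DL-Lite$_R$, their combined complexity is in NP [6].

Two KBs are *$\Sigma$-inseparable*, written $\mathcal K\equiv_\Sigma\mathcal K'$, if every UCQ over $\Sigma$ has the same certain answers over both. Reading finite graphs as CQs gives the standard characterization [3]:

$$\mathcal K\equiv_\Sigma\mathcal K'\quad\text{iff}\quad \mathsf{can}(\mathcal K)|_\Sigma\rightsquigarrow\mathsf{can}(\mathcal K')|_\Sigma\rightsquigarrow\mathsf{can}(\mathcal K)|_\Sigma .$$

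## 3 SPARQL over a DL KB: Existing Semantics and Bounds

For our queries, the *entailment regime* [10] amounts to $\mathsf{sparqlAns}(q,\mathsf{ent}(\mathcal K))$. It misses the certain answers that need an anonymous witness.

Ahmetaj et al. [1] recover these for well-designed queries, by keeping maximal mappings that extend to an answer in every model. On a plain graph, their semantics may drop an answer to $q_0$ that leaves $z$ unbound, because another answer extends it.

Corman and Xiao [8] keep such answers. They evaluate a query over a canonical model and restrict each result to a maximal admissible set of variables bound to individuals. Over DL-Lite$_R$, they give a $\Sigma_2^p$ upper bound for a fragment that contains $q_0$.

Canonical models are unique only up to homomorphic equivalence, and OPT can tell them apart. For queries with negation, a known remedy is to use the core [9]. This does not remove the dependence on unqueried names: the extra row in Example 1 is also returned over the core.

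Inseparability is the standard criterion for safely replacing one KB by another [4]. Botoeva et al. [3] show that it is P-complete in data complexity for a range of Horn DLs without transitivity. We use their upper bounds for DL-Lite$_R$: inseparability is in ExpTime, and in P when the TBoxes and the signature are fixed. Related problems are undecidable for ALC [5] and for linear existential rules [12].

Our two DL-Lite$_R$ encodings are in the tradition of the game arguments of [3] and of simulation between finite-state and pushdown processes [13]. What we add there is the transfer to arbitrary SPARQL semantics. The ELH$^+$ encoding also shows that the polynomial data complexity found in [3] does not survive transitivity.

## 4 Requirements

Let $\mathsf{ans}(q,\mathcal K)$ denote the answers under some semantics. The first five requirements are those of [8].

**Requirement 1.** For every UCQ $q$, $\mathsf{ans}(q,\mathcal K)=\mathsf{certAns}(q,\mathcal K)$.

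**Requirement 2.** $\mathsf{ans}(q,\langle\emptyset,\mathcal A\rangle)=\mathsf{sparqlAns}(q,\mathcal A)$.

**Requirement 3.** Every mapping in $\mathsf{ans}(q_1,\mathcal K)$ has an extension in $\mathsf{ans}(q_1\ \mathrm{OPT}\ q_2,\mathcal K)$.

**Requirement 4.** Every mapping in $\mathsf{ans}(q,\mathcal K)$ has its domain in $\mathsf{adm}(q)$.

**Requirement 5.** An answer to $q_1\ \mathrm{UNION}\ q_2$ that is not an answer to $q_2$ has its domain in $\mathsf{adm}(q_1)$, and symmetrically.

Requirement 3 says nothing about an OPT below a SELECT. Suppose that Alice is reported to teach a minor, but is not reported to teach a minor who knows someone. Then $q_0$ should return a row for Alice with $z$ unbound.

**Requirement 6 (Unmatched solutions).** Let $p,p',o$ be patterns with $\mathsf{vars}(p')\cap\mathsf{vars}(o)\subseteq\mathsf{vars}(p)$. Let $X\subseteq\mathsf{vars}(p)$ and $Z\subseteq\mathsf{vars}(o)\setminus\mathsf{vars}(p)$. Suppose that

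$$\omega\in\mathsf{ans}(\mathrm{SELECT}_X(p\ \mathrm{JOIN}\ p'),\mathcal K),\qquad \omega\notin\mathsf{ans}(\mathrm{SELECT}_X(p\ \mathrm{JOIN}\ p'\ \mathrm{JOIN}\ o),\mathcal K).$$

Then $\omega\in\mathsf{ans}(\mathrm{SELECT}_{X\cup Z}(p\ \mathrm{OPT}\ o),\mathcal K)$.

Standard SPARQL has this property over every graph. Take a match $\rho$ of $p\ \mathrm{JOIN}\ p'$ that extends $\omega$. A match of $o$ compatible with $\rho|_{\mathsf{vars}(p)}$ would be compatible with $\rho$, contrary to the second hypothesis. So $\rho|_{\mathsf{vars}(p)}$ is an answer to $p\ \mathrm{OPT}\ o$, and it projects to $\omega$.

The next requirement is the one suggested by Example 1.

**Requirement 7 ($\Sigma$-invariance).** If $\mathcal K\equiv_\Sigma\mathcal K'$ and $\mathsf{sig}(q)\subseteq\Sigma$, then $\mathsf{ans}(q,\mathcal K)=\mathsf{ans}(q,\mathcal K')$.

Two of our four lower bounds also use a mild strengthening of Requirement 2.

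**Requirement 8 (Unrelated TBox).** If $\mathsf{sig}(\mathcal T)\cap\mathsf{sig}(q)=\emptyset$, then $\mathsf{ans}(q,\langle\mathcal T,\mathcal A\rangle)=\mathsf{sparqlAns}(q,\mathcal A)$.

The entailment regime satisfies Requirements 2–8 for every $\Sigma$. Indeed, it is standard SPARQL over $\mathsf{ent}(\mathcal K)$, and the certain answers over $\Sigma$ determine $\mathsf{ent}(\mathcal K)|_\Sigma$. Requirement 1 cannot be added to this list.

**Proposition 1.** No semantics for DL-Lite$_R$ satisfies Requirements 1, 2 and 6 together with Requirement 7 for every $\Sigma$.

*Proof.* Take $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ from Example 1, and $\Sigma=\{\mathtt{teachesTo},\mathtt{knows}\}$. A canonical model of $\mathcal K$ adds to $\mathcal A$ one anonymous element, whom Alice tutors and teaches. Sending it to Bob shows that $\mathcal K\equiv_\Sigma\langle\emptyset,\mathcal A\rangle$. By Requirements 2 and 7, $\{x\mapsto\mathtt{Alice}\}\notin\mathsf{ans}(q_0,\mathcal K)$.

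Now let $p=\mathtt{teachesTo}(x,y)$, $p'=\mathtt{tutors}(x,y)$, $o=\mathtt{knows}(y,z)$ and $X=\{x\}$. By Requirement 1, $\{x\mapsto\mathtt{Alice}\}$ meets both hypotheses of Requirement 6. So it belongs to $\mathsf{ans}(q_0,\mathcal K)$, a contradiction. ∎

This proof treats $\mathtt{tutors}$ as hidden in one step and queries it in the other. The natural way out is to decide once which names can be queried.

From now on, $\Sigma$ is a fixed signature of *public* names, and all other names are *private*. Both classes contain infinitely many concept and role names and are told apart syntactically, for instance by namespace. A *$\Sigma$-semantics* for a DL assigns answers to queries over $\Sigma$ on the KBs of that DL. All requirements are restricted to these queries and KBs, and Requirement 7 is imposed for this $\Sigma$ only.

## 5 Semantics

We give two $\Sigma$-semantics that satisfy all eight requirements. The first adapts the approach of [8]. The second is designed to match our lower bounds.

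### 5.1 Answers over a Chosen Graph

Choose for each KB a graph $G_{\mathcal K}$ over $\Sigma$. The choice is *faithful* if $G_{\mathcal K}\rightsquigarrow\mathsf{can}(\mathcal K)|_\Sigma\rightsquigarrow G_{\mathcal K}$ for every $\mathcal K$. For example, the public part of any canonical model will do.

**Definition 1.** Let $\mathsf{gAns}(q_1\ \mathrm{UNION}\ q_2,\mathcal K)=\mathsf{gAns}(q_1,\mathcal K)\cup\mathsf{gAns}(q_2,\mathcal K)$. For any other $q$, the set $\mathsf{gAns}(q,\mathcal K)$ consists of all $\rho|_X$ such that $\rho\in\mathsf{sparqlAns}(q,G_{\mathcal K})$ and $X$ is maximal among the sets in $\mathsf{adm}(q)$ whose variables $\rho$ binds to individuals.

For queries without UNION, this is the definition of [8] with $G_{\mathcal K}$ in place of the canonical model.

**Proposition 2.** In each of the three DLs, $\mathsf{gAns}$ satisfies Requirements 1 and 3–6 for every faithful choice. For some faithful choice, it satisfies Requirements 1–8.

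The choice in the second part is a maximal quotient of a canonical model, and is not effective. The idea is borrowed from positively closed models [2].

### 5.2 Answers by an Inseparability Test

Let $\Gamma\subseteq\Sigma$ be finite. Obtain $\mathcal K^\Gamma$ from $\mathcal K$ by replacing each name in $\Gamma$ with a fresh private name, and then adding $\mathsf{ent}(\mathcal K)|_\Gamma$ to the ABox. Then $\mathsf{can}(\mathcal K^\Gamma)|_\Sigma$ is $\mathsf{can}(\mathcal K)|_\Sigma$ without the $\Gamma$-atoms that contain an anonymous element. Call $\mathcal K$ *$\Gamma$-closed* if $\mathcal K\equiv_\Sigma\mathcal K^\Gamma$.

**Definition 2.** The set $\mathsf{tAns}(q,\mathcal K)$ is defined by cases.

1. If $q$ is a UCQ, it is $\mathsf{certAns}(q,\mathcal K)$.
2. Let $q=\mathrm{SELECT}_Y(p\ \mathrm{OPT}\ o)$ for patterns $p,o$. If $\mathcal K$ is $\mathsf{sig}(q)$-closed, it is $\mathsf{sparqlAns}(q,\mathsf{ent}(\mathcal K))$. Otherwise it is
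$$\mathsf{certAns}(\mathrm{SELECT}_{Y\cap\mathsf{vars}(p)}\,p,\mathcal K)\ \cup\ \mathsf{certAns}(\mathrm{SELECT}_Y(p\ \mathrm{JOIN}\ o),\mathcal K).$$
3. For any other $q$, apply the outermost operator to the $\mathsf{tAns}$-answers of its operands, as in standard SPARQL.

**Proposition 3.** In each of the three DLs, $\mathsf{tAns}$ satisfies Requirements 1–8.

## 6 Complexity

For a $\Sigma$-semantics $\mathsf{ans}$, we study the following problem.

> **EVAL**$_{\mathsf{ans}}$
>
> **Input:** a KB $\mathcal K$, a query $q$ over $\Sigma$, a mapping $\omega$.
>
> **Decide:** $\omega\in\mathsf{ans}(q,\mathcal K)$.

Abbreviate the public names $\mathtt{teachesTo}$ and $\mathtt{knows}$ to $r$ and $m$, so that $q_0=\mathrm{SELECT}_{\{x,z\}}(r(x,y)\ \mathrm{OPT}\ m(y,z))$.

**Theorem 1.** Let $\mathsf{ans}$ be any $\Sigma$-semantics for the DL in question that satisfies Requirements 1, 2, 6 and 7. With the query fixed to $q_0$, EVAL$_{\mathsf{ans}}$ is:

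- (a) P-hard, and not FO-definable over the ABox, for a fixed DL-Lite$_R$ TBox;
- (b) ExpTime-hard for a fixed ELH$^+$ TBox with two transitive roles.

If $\mathsf{ans}$ also satisfies Requirement 8, the problem is:

- (c) ExpTime-hard for DL-Lite$_R$, with the TBox as part of the input;
- (d) undecidable for a fixed DL-Lite$_R^+$ TBox.

The fixed TBoxes do not depend on $\mathsf{ans}$.

**Theorem 2.** For every fixed TBox and query, EVAL$_{\mathsf{tAns}}$ is in P for DL-Lite$_R$ and in ExpTime for ELH$^+$. For DL-Lite$_R$, its combined complexity is in ExpTime.

| DL | Input | Lower bound for $q_0$ | Upper bound for $\mathsf{tAns}$ |
|---|---|---|---|
| DL-Lite$_R$ | ABox | P-hard | P |
| ELH$^+$ | ABox | ExpTime-hard | ExpTime |
| DL-Lite$_R$ | TBox and ABox | ExpTime-hard † | ExpTime |
| DL-Lite$_R^+$ | ABox | undecidable † | none |

*Table 1. The lower bounds hold for every $\Sigma$-semantics satisfying Requirements 1, 2, 6 and 7. Those marked † also assume Requirement 8.*

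All four lower bounds rest on one observation: the presence of a single row in the answers to $q_0$ decides a homomorphism problem for an infinite graph.

Call a TBox *one-way* if it has no disjointness axioms, and only private names occur on its left-hand sides and in its transitivity axioms. We use the following data.

- **A source.** Take a one-way TBox $\mathcal T_1$ and a private concept name $W$. Let $S$ be the public part of a canonical model of $\langle\mathcal T_1,\{W(w)\}\rangle$, with $w$ regarded as anonymous. We assume that $S$ is connected and contains $w$.
- **A target.** Take a KB $\langle\mathcal T_2,\mathcal A_2\rangle$ with $\mathcal T_2$ one-way, and an individual $b$. Let $D$ be the public part of a canonical model of this KB.

The source and target share no private name and no element, and neither mentions $r$ or $m$. With fresh individuals $a,c$ and fresh private names $V,g$, put

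$$\mathcal A=\mathcal A_2\cup\{V(a),r(a,b),m(b,c)\},\qquad \mathcal K'=\langle\mathcal T_2,\mathcal A\rangle,$$

$$\mathcal K=\langle\mathcal T_1\cup\mathcal T_2\cup\{V\sqsubseteq\exists g.W,\ g\sqsubseteq r\},\ \mathcal A\rangle .$$

In DL-Lite$_R$, the axiom $V\sqsubseteq\exists g.W$ stands for the pair $V\sqsubseteq\exists g$, $\exists g^-\sqsubseteq W$.

**Proposition 4.** Let $\mathsf{ans}$ satisfy Requirements 1, 2, 6 and 7, and also Requirement 8 unless $\mathcal T_2=\emptyset$. Then

$$\{x\mapsto a\}\notin\mathsf{ans}(q_0,\mathcal K)\quad\text{iff}\quad(S,w)\rightsquigarrow(D,b)\quad\text{iff}\quad\mathcal K\equiv_\Sigma\mathcal K'.$$

*Proof.* Public atoms trigger no axiom, and the two parts share no private name. So $\mathcal K'$ and $\mathcal K$ have canonical models whose public parts are, respectively,

$$D'=D\cup\{r(a,b),m(b,c)\}\qquad\text{and}\qquad D'\cup\{r(a,w)\}\cup S.$$

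Suppose that $(S,w)\rightsquigarrow(D,b)$. Extending the homomorphisms by the identity on $D'$ shows that $\mathcal K\equiv_\Sigma\mathcal K'$. Requirement 7, followed by Requirement 2 or 8, gives

$$\mathsf{ans}(q_0,\mathcal K)=\mathsf{sparqlAns}(q_0,\mathcal A)=\{\{x\mapsto a,z\mapsto c\}\}.$$

Otherwise, some finite $F\subseteq S$ has no homomorphism to $D$ with $w\mapsto b$. By enlarging $F$, we may assume that it is connected and contains $w$. Turn $F$ into a pattern $p'$, replacing $w$ by $y$ and the other elements by fresh variables. Then $\{x\mapsto a\}$ is a certain answer to $\mathrm{SELECT}_{\{x\}}(r(x,y)\ \mathrm{JOIN}\ p')$ over $\mathcal K$, via $y\mapsto w$.

The pattern $p'$ is connected and mentions neither $r$ nor $m$. A match of $p'$ with $y\mapsto b$ would therefore lie inside $D$, so there is none. It follows that the CQ above separates $\mathcal K$ from $\mathcal K'$. It also follows that the answer $\{x\mapsto a\}$ disappears when $m(y,z)$ is joined to its body, since that atom forces $y\mapsto b$. By Requirements 1 and 6, $\{x\mapsto a\}\in\mathsf{ans}(q_0,\mathcal K)$. ∎

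We sketch how this gives (b). The source is a fixed tree whose branches are divided into rows in all possible ways. Two private transitive roles relate each node to its descendants in the same row and in the next one. The target is a plain ABox that singles out one row length $n$ and absorbs all other branches. A homomorphism then writes a Turing machine configuration on each row of length $n$, and the long edges compare consecutive configurations. The data thus determines how much memory the fixed TBox provides, and the branching of the tree provides alternation.

By the last equivalence in Proposition 4 and by Lemma 5 below, inseparability of ELH$^+$ KBs is itself ExpTime-complete in data complexity. Hardness holds even when one TBox is empty.

The cost comes from combining Requirements 6 and 7. If Definition 2 treats every KB as closed, all requirements except 6 still hold. If it replaces closedness by the test $\mathsf{sig}(\mathcal T)\cap\mathsf{sig}(q)=\emptyset$, all except 7 still hold. Both statements follow from the proof of Proposition 3. These variants need only CQ answering, so they have polynomial data complexity in all three DLs.

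## 7 Conclusion and Perspectives

The requirements of [8] cannot be extended by two properties that the entailment regime already has. They can be so extended once a public signature is fixed. FO-rewritability is then lost for DL-Lite$_R$, and tractable data complexity is lost for ELH$^+$. With Requirement 8, decidability is lost for DL-Lite$_R^+$. By Proposition 2, no choice of canonical models can restore invariance while avoiding these bounds.

The semantics $\mathsf{tAns}$ serves to show that the bounds are tight, and it returns unbound rows generously when the closedness test fails. We do not know whether a semantics of the form $\mathsf{gAns}$ can attain the same upper bounds. Our lower bounds also use TBoxes with an infinite chase, and a classification of individual TBoxes remains open.

## A Proof of Proposition 2

**Every faithful choice.** A CQ has exactly one admissible set. So $\mathsf{gAns}$ returns those of its answers over $G_{\mathcal K}$ that range over individuals. By faithfulness these are its certain answers. Taking unions gives Requirement 1. Requirements 4 and 5 follow directly from the definition.

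For Requirement 3, every $\omega\in\mathsf{gAns}(q_1,\mathcal K)$ has the form $\rho|_X$, where $\rho\in\mathsf{sparqlAns}(q_1,G_{\mathcal K})$, $X\in\mathsf{adm}(q_1)$, and $\rho$ binds $X$ to individuals. The mapping $\rho$ extends to an answer $\rho'$ to $q_1\ \mathrm{OPT}\ q_2$, and $X$ is admissible for that query. So $X$ lies in a maximal admissible set $X'$ that $\rho'$ binds to individuals. Then $\rho'|_{X'}$ is the required extension.

For Requirement 6, the argument in Section 4 shows that $\omega$ is an answer over $G_{\mathcal K}$. It ranges over individuals and has an admissible domain, so it is returned unchanged.

**A choice that meets all requirements.** Pick one KB $\mathcal K_0$ from each class of $\equiv_\Sigma$, and let $G=\mathsf{can}(\mathcal K_0)|_\Sigma$. Call an equivalence relation $\sim$ on the elements of $G$ *safe* if it merges no two individuals and $G/{\sim}\rightsquigarrow G$. Here the class of an individual is identified with that individual.

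Equality is safe. The union of a chain of safe relations is safe, because a finite subgraph of the quotient depends on only finitely many identifications. By Zorn's lemma there is a maximal safe relation $\sim$. Put $G_{\mathcal K}=G/{\sim}$ for all $\mathcal K$ in the class. This choice is faithful and gives Requirement 7.

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ be in the class, and let $s\in\Sigma\setminus\mathsf{sig}(\mathcal T)$. Suppose that an $s$-atom of $G_{\mathcal K}$ contains an anonymous element $d$. Every finite subgraph containing this atom maps to $\mathsf{can}(\mathcal K)$. Such a map sends $d$ to one of the finitely many individuals in the $s$-atoms of $\mathcal A$.

One individual $c$ works for all these subgraphs. Otherwise, the union of the atom with one counterexample for each candidate would have no homomorphism at all. So merging $d$ with $c$ is safe, contradicting maximality.

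All $s$-atoms of $G_{\mathcal K}$ are thus over individuals, and by faithfulness they are those of $\mathcal A$. Requirements 8 and 2 follow. ∎

## B Proof of Proposition 3

Requirement 1 holds by definition. A query with outermost OPT falls under case 3, which gives Requirement 3. Requirement 4 follows by induction, since both possible domains in case 2 are admissible. The answers to a UNION are always the union of the answers to its operands; for UCQs this holds because canonical models exist. With Requirement 4, this gives Requirement 5.

*Requirement 6.* Let $q=\mathrm{SELECT}_{X\cup Z}(p\ \mathrm{OPT}\ o)$ and $\Gamma=\mathsf{sig}(q)$, and let $\omega$ meet the hypotheses. If $\mathcal K$ is not $\Gamma$-closed, then $\omega$ is returned as a certain answer to $\mathrm{SELECT}_X\,p$.

If $\mathcal K$ is $\Gamma$-closed, then $\omega$ extends to a match $\rho$ of $p\ \mathrm{JOIN}\ p'$ in $\mathsf{can}(\mathcal K^\Gamma)|_\Sigma\subseteq\mathsf{can}(\mathcal K)$. Its restriction to $\mathsf{vars}(p)$ is a match of $p$ in $\mathsf{ent}(\mathcal K)$. A compatible match of $o$ would combine with $\rho$ and contradict the second hypothesis. So $\omega\in\mathsf{sparqlAns}(q,\mathsf{ent}(\mathcal K))$.

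*Requirement 7.* Certain answers over $\Sigma$ and the graph $\mathsf{ent}(\mathcal K)|_\Sigma$ are invariant under $\equiv_\Sigma$. It remains to check closedness. Homomorphisms fix all atoms over individuals, so $\mathcal K_1\equiv_\Sigma\mathcal K_2$ implies $\mathcal K_1^\Gamma\equiv_\Sigma\mathcal K_2^\Gamma$. Hence $\mathcal K_1$ is $\Gamma$-closed iff $\mathcal K_2$ is.

*Requirements 8 and 2.* If $\mathsf{sig}(q)\cap\mathsf{sig}(\mathcal T)=\emptyset$, then $\mathsf{can}(\mathcal K)$ and $\mathcal A$ agree on $\mathsf{sig}(q)$. In particular, $\mathcal K$ is $\Gamma$-closed for every $\Gamma\subseteq\mathsf{sig}(q)$. Cases 1 and 2 then return the standard answers over $\mathcal A$, and case 3 preserves this. ∎

## C Complexity Proofs

### C.1 Proof of Theorem 1

Lemmas 1–4 supply the sources and targets for (a)–(d). Proposition 4 then gives the theorem, since P and ExpTime are closed under complement.

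We describe TBoxes by *schemes*. A scheme has finitely many *kinds* of nodes. Each kind $\kappa$ specifies its child kinds, its concept labels, and the roles on its incoming edge. With private names $C_\kappa$ and $g_\kappa$, it is expressed by the axioms

- $C_\kappa\sqsubseteq\exists g_\lambda.C_\lambda$ for each child kind $\lambda$;
- $C_\kappa\sqsubseteq A$ for each concept label $A$;
- $g_\kappa\sqsubseteq R$ for each edge label $R$.

In DL-Lite$_R$, the first axiom is split as in Section 6. The resulting TBox is one-way. Starting from an assertion $C_\kappa(d)$, a canonical model is obtained by unfolding the scheme into a tree and closing it under the role axioms. For a source, $W$ is the concept of the root kind.

In Lemmas 1–3, the source is built on a finitely branching tree. Each truncation of it at a finite depth has finitely many homomorphisms to $D$ with $w\mapsto b$. By König's lemma, $(S,w)\rightsquigarrow(D,b)$ holds there iff all of $S$ has such a homomorphism.

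**Lemma 1.** For a fixed DL-Lite$_R$ source and $\mathcal T_2=\emptyset$, the property $(S,w)\rightsquigarrow(\mathcal A_2,b)$ is P-hard and not FO-definable.

*Proof.* Let $S$ be the infinite binary tree with edge labels $l_0,l_1$. We reduce from the monotone circuit value problem [11]. The individuals are the gates, and $b$ is the output gate.

- An AND gate has an $l_0$-edge to its first input and an $l_1$-edge to its second.
- An OR gate has edges with both labels to both inputs.
- A true input has loops with both labels.
- A false input has no outgoing edge.

By induction on the circuit, $S$ has a homomorphism sending $w$ to a gate iff that gate is true.

For the second claim, take two long disjoint directed paths with both labels on every edge. One starts at $b$, and exactly one ends in a loop with both labels. The homomorphism exists iff the loop is on the path from $b$. By Hanf locality, no FO sentence distinguishes the two cases for all lengths. This remains true with the three extra assertions of Proposition 4. ∎

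The next two lemmas share an encoding. Consider a machine with move sets $\delta(\theta,\sigma,\beta)$, where $\theta$ is a state, $\sigma$ a tape symbol and $\beta\in\{0,1\}$. A move consists of a new state, a symbol to write and a head displacement. On an input of length $n\ge2$, the machine uses $n$ tape positions. In each round Adam picks $\beta$, and Eve picks a move from the corresponding set. Eve wins if she can move forever.

For some fixed machine, deciding the winner is ExpTime-hard. By [7] and padding, there is a halting, binary-branching alternating machine that accepts an ExpTime-hard language within the space of its input. Let $\beta$ select the move in universal states, and offer both moves in existential states. Let accepting states idle, and give rejecting states no move.

A *cell* is a tuple $\gamma=(j,\beta,\theta,k,i,\sigma)$. Here $j\in\{0,1\}$ is a parity, $\beta$ is Adam's last choice, $\theta$ is the state, $k\in[1,n]$ is the head position, and $\sigma$ is the symbol at position $i\in[1,n]$. There are also $n$ *initial* cells, with $j=0$ and $\beta=*$, which describe the initial configuration. Let $\gamma_0$ be the initial cell with $i=1$, and put $\delta(\theta,\sigma,*)=\emptyset$. There are $O(n^2)$ cells.

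Let $H$ be the graph on cells with the following atoms, where primes mark the components of $\gamma'$:

- $f(\gamma,\gamma')$ if the two cells agree on $j,\beta,\theta,k$, and $i'=i+1$;
- $l_{\beta'}(\gamma,\gamma')$ if $i=n$, $i'=1$, $j'=1-j$ and $\beta'\in\{0,1\}$.

Say that $\gamma'$ *follows* $\gamma$ if $i'=i$ and one of the following holds:

- $i\ne k$ and $\sigma'=\sigma$;
- $i=k$ and $(\theta',\sigma',k'-k)\in\delta(\theta,\sigma,\beta')$.

Let $B$ be the edge-labelled tree of all prefixes of the words $f^{n-1}l_{\beta_1}f^{n-1}l_{\beta_2}\cdots$. A *run labelling* is a homomorphism $h:B\to H$ that sends the root to $\gamma_0$, such that $h(v)$ follows $h(u)$ whenever $u$ is $n$ steps above $v$.

Under such a map, each maximal $f$-path spells a configuration, and the first spells the initial one. The condition on $h(u)$ and $h(v)$ says exactly that the configuration after an $l_\beta$-edge results from the preceding one by a move allowed for $\beta$. So a run labelling exists iff Eve wins.

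**Lemma 2.** For a fixed ELH$^+$ source with two transitive roles and $\mathcal T_2=\emptyset$, deciding $(S,w)\rightsquigarrow(\mathcal A_2,b)$ is ExpTime-hard.

*Proof.* The source is built on the full ternary tree with edge labels $f,l_0,l_1$. The *row* of a node is the number of $l$-edges on the path to it. Six kinds record the incoming label and the parity of the row.

Take private transitive roles $t_0,t_1$, both included in a public role $e$. Every $f$-edge carries $t_0$ and $t_1$. An $l$-edge entering a row of parity $j$ carries only $t_j$. A downward path carries some $t_j$ throughout iff it has at most one $l$-edge. Therefore $e(u,v)\in S$ iff $u$ is a proper ancestor of $v$ and their rows differ by at most one.

The ABox $\mathcal A_2$ consists of $H$, a further individual $\top$, and the following atoms:

- $f(\gamma,\top)$ if $i=n$, and $l_0(\gamma,\top)$, $l_1(\gamma,\top)$ if $i<n$;
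- loops labelled $f,l_0,l_1$ at $\top$;
- $e$ on all pairs of individuals, except the pairs of cells $(\gamma,\gamma')$ such that $i'=i$, $j'\ne j$ and $\gamma'$ does not follow $\gamma$.

Put $b=\gamma_0$. The ABox is computable in polynomial time.

Let $h:S\to\mathcal A_2$ be a homomorphism with $h(w)=b$. By induction on depth, $h$ maps the subtree $B$ into $H$, and the components $i$ and $j$ give each node's position in its row and the parity of that row. If $u$ is $n$ steps above $v$ in $B$, then $e(u,v)\in S$, and their images have equal positions and different parities. So $h(v)$ follows $h(u)$, and $h$ restricts to a run labelling.

Conversely, extend a run labelling by sending every node outside $B$ to $\top$. The tree edges are preserved. An atom $e(u,v)$ could fail only if $u,v\in B$ have equal positions and lie in consecutive rows. But then $u$ is $n$ steps above $v$, so $h(v)$ follows $h(u)$. ∎

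**Lemma 3.** For DL-Lite$_R$ sources and targets given as input, deciding $(S,w)\rightsquigarrow(D,b)$ is ExpTime-hard.

*Proof.* We use a public role $\mathit{up}$ and, for each cell $\alpha$, a public role $\mathit{chk}_\alpha$ and a public concept $\mathit{Ok}_\alpha$.

The source is $B$ with extra paths. To each node of depth at least $n$, and for each cell $\alpha$, attach a path of $n$ edges labelled $\mathit{chk}_\alpha,\mathit{up},\dots,\mathit{up}$. Its last node carries $\mathit{Ok}_\alpha$.

The target is the unfolding of $H$ from $\gamma_0$, with root $b$. A node that copies the cell $\gamma$ also has:

- the label $\mathit{Ok}_\alpha$ for each $\alpha$ that follows $\gamma$;
- edges $\mathit{up}$ and $\mathit{chk}_\gamma$ to its parent, if it has one, expressed with inverse roles;
- one further child, reached by $\mathit{chk}_\alpha$ for all $\alpha\ne\gamma$. This child starts an infinite downward $\mathit{up}$-path whose nodes carry every $\mathit{Ok}_\alpha$.

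Both graphs are given by schemes of polynomial size.

A homomorphism with $w\mapsto b$ maps $B$ into the unfolding of $H$ and preserves parents. Such maps of $B$ correspond to the homomorphisms $B\to H$ that send the root to $\gamma_0$.

Suppose that a node of depth at least $n$ is sent to a copy of $\gamma$. Its extra paths for $\alpha\ne\gamma$ can always be mapped through the further child. Its path for $\gamma$ must climb $n$ steps, and it can be mapped iff $\gamma$ follows the cell found there. So the homomorphism exists iff a run labelling does. ∎

**Lemma 4.** For fixed DL-Lite$_R^+$ TBoxes $\mathcal T_1,\mathcal T_2$, it is undecidable, given $\mathcal A_2$, whether $(S,w)\rightsquigarrow(D,b)$.

*Proof.* Fix a deterministic two-counter machine for which halting from $(\theta_0,n,0)$ is undecidable, given $n$ [14]. The *mode* of a configuration consists of its state and the outcomes of the two zero tests. A mode either halts, or prescribes a new state and counter increments $\varepsilon_1,\varepsilon_2\in\{-1,0,1\}$.

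Both graphs are built on *combs*. A comb has an infinite spine $v_0,v_1,\dots$. Each $v_k$ has leaves of distinct *sorts*, drawn from a fixed finite set.

For sorts $\lambda,\lambda'$ and $\varepsilon\in\{-1,0,1\}$, an *$e$-wire* $(\lambda,\lambda',\varepsilon)$ is built as follows. For each parity, take a fresh private transitive role $t\sqsubseteq e$. For every $k$ of that parity, direct $t$ along the path from leaf $\lambda$ of $v_k$ to leaf $\lambda'$ of $v_{k+\varepsilon}$, provided both exist. The path runs through $v_k$ and $v_{k+\varepsilon}$. The paths for one parity are vertex-disjoint. So the only pairs of leaves that the wire relates are the endpoints of these paths.

*Source.* Each spine node has leaves of sorts 1 and 2, labelled $\mathit{Cnt}_1$ and $\mathit{Cnt}_2$. The two leaves of $w=v_0$ are also labelled $\mathit{Init}$. There are $\mathit{next}$-wires $(1,1,1)$ and $(2,2,1)$, and a $\mathit{same}$-wire $(1,2,0)$. The public graph is connected.

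*Target.* For each mode $\mu$ and $i\in\{1,2\}$, the node $v_k$ has a leaf of sort $(\mu,i)$ if the $i$-th zero test in $\mu$ agrees with $k$. This leaf is labelled $\mathit{Cnt}_i$. We add the following.

- For each $\mu$ with state $\theta_0$, the leaf $(\mu,1)$ of $v_n$ and the leaf $(\mu,2)$ of $v_0$ are labelled $\mathit{Init}$, where they exist.
- If $\mu$ prescribes $\theta',\varepsilon_1,\varepsilon_2$, there is a $\mathit{next}$-wire $((\mu,i),(\mu',i),\varepsilon_i)$ for both $i$ and each $\mu'$ with state $\theta'$.
- For each $\mu$, a private transitive role $t_\mu\sqsubseteq\mathit{same}$ leads from the leaves $(\mu,1)$ to the spine, both ways along the spine, and from the spine to the leaves $(\mu,2)$. Among leaves, it relates exactly those of sort $(\mu,1)$ to those of sort $(\mu,2)$.
- One more private transitive role labels all edges, directed away from $b=v_0$. It is included in $\mathit{next}$, in $\mathit{same}$ and in their inverses. It relates no two leaves.
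- The assertions $\mathit{next}(b,b)$ and $\mathit{same}(b,b)$ hold.

The part of the target up to $v_{n+2}$ is listed in $\mathcal A_2$. The rest has period two, and a fixed scheme generates it from one private concept assertion at $v_{n+2}$. The source is also generated by a fixed scheme. Both TBoxes are one-way.

Suppose that the machine runs forever. Send the whole source spine to $b$. If the configuration at time $j$ has mode $\mu$ and counters $k_1,k_2$, send leaf $i$ of the $j$-th source spine node to leaf $(\mu,i)$ of $v_{k_i}$. The atoms on leaves are preserved by construction. The atoms involving the spine are preserved because both roles relate $b$ to itself, and to every leaf in both directions.

Conversely, consider a homomorphism defined on the source leaves for times $0,\dots,J$. The labels $\mathit{Cnt}_i$ force their images to be leaves for the correct counters. The role $\mathit{same}$ forces the two images for one time to have the same mode, whose zero tests then agree with both spine positions. The label $\mathit{Init}$ fixes the initial configuration, and $\mathit{next}$ enforces the transitions. So the machine makes at least $J$ steps.

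Hence $(S,w)\rightsquigarrow(D,b)$ iff the machine does not halt. ∎

### C.2 Proof of Theorem 2

Compute $\mathsf{tAns}$ bottom-up over the query. Its answers map variables to individuals of $\mathcal K$. There are polynomially many such mappings for a fixed query, and exponentially many in general.

Apart from CQ answering, the computation needs at most one test $\mathcal K\equiv_\Sigma\mathcal K^\Gamma$ per subquery. If the TBox and the query are fixed, so are both TBoxes in each test. Only the public names in $\mathsf{sig}(\mathcal T)\cup\Gamma$ matter to the test, since the two KBs have the same assertions for the other public names. The bounds for DL-Lite$_R$ now follow from the results of [3] stated in Section 3. The bound for ELH$^+$ follows from Lemma 5.

**Lemma 5.** Fix ELH$^+$ TBoxes $\mathcal T_1,\mathcal T_2$, and let $C_i=\mathsf{can}(\langle\mathcal T_i,\mathcal A_i\rangle)$. Given the ABoxes, $C_1|_\Sigma\rightsquigarrow C_2|_\Sigma$ is decidable in exponential time.

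*Proof.* We use the usual forest form of $C_i$. An element satisfying $A$ has one anonymous child for each axiom $A\sqsubseteq\exists r.B$. Call this axiom the *kind* of the child. As there are no inverse roles, the kind determines the child's concept names and its subtree. The role atoms are obtained by closing the ABox and tree edges under the role axioms.

Let $\tau_i(d,d')$ be the set of role names of $\mathcal T_1\cup\mathcal T_2$ that lead from $d$ to $d'$ in $C_i$. We need two facts.

- **(F1)** A role atom that does not join two individuals ends in an anonymous element. It starts at an individual or at a proper ancestor of that element.
- **(F2)** Let $d$ be anonymous, $d'$ a proper descendant of $d$, and $u$ an individual or a proper ancestor of $d$. Then $\tau_i(u,d')$ is determined by $\tau_i(u,d)$ and $\tau_i(d,d')$.

Fact (F1) holds because all tree edges point downwards. For (F2), every path from $u$ to $d'$ passes through $d$. So $e(u,d')$ holds iff $t(u,d)$ and $t(d,d')$ hold for some role $t$ that is declared transitive and lies below or equals $e$ in the role hierarchy.

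*Splitting the source.* Check the public atoms over individuals directly. Call a tree edge of $C_1$ *visible* if it carries a public role. Divide the anonymous elements into *pieces*, the maximal sets connected by visible edges between anonymous elements.

A path witnessing a public atom consists of edges that carry the same public role. So every remaining public atom lies within one piece, or leads from an individual into a piece whose top is a child of an individual. Homomorphisms fix individuals, so the pieces can be treated separately. We ignore pieces that occur in no public atom.

A piece and its public atoms are determined by the kind of its top and, if the top is a child of an individual, by that individual. This leaves polynomially many cases, which can be listed in polynomial time.

*A game for one piece.* Let $N$ be the set of individuals of $\mathcal A_1$ if the top is a child of an individual, and let $N=\emptyset$ otherwise. A position consists of a node $v$ of the piece and a map $h$ into $C_2$. The map is defined on $N$ and on the path from the top to $v$. It fixes $N$ and preserves public atoms.

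Duplicator first chooses an image for the top. In each round, Spoiler picks a child $v'$ of $v$ in the piece, and Duplicator extends $h$ to $v'$. By (F1), no atom joins incomparable nodes of the piece. So the piece up to depth $k$, together with $N$, maps to $C_2$ iff Duplicator can survive $k$ rounds.

The *type* of a position records:

- the kind of $v$;
- the element $h(v)$ if it is an individual, and its kind otherwise;
- the set of triples $(\tau_1(u,v),\ \tau_2(h(u),h(v)),\ [h(u)])$ for $u\ne v$ in the domain of $h$.

Here $[d]$ is $d$ if $d$ is an individual, and $*$ otherwise. With the TBoxes fixed, there are $2^{O(|\mathcal A_1|+|\mathcal A_2|)}$ types.

*Types determine moves.* The edge from $v$ to $v'$ is visible, so $h(v')$ must be a role successor of $h(v)$.

Suppose first that $h(v)$ is anonymous. By (F1), $h(v')$ is a proper descendant of $h(v)$, and every earlier image is an individual or a proper ancestor of $h(v)$. Apply (F2) in both models. The legality of the move and the next type then depend only on the present type, the kind of $v'$, the set $\tau_2(h(v),h(v'))$ and the kind of $h(v')$. The possibilities for the last two items depend only on the kind of $h(v)$, and form a fixed finite table.

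Suppose now that $h(v)$ is an individual. By (F1), all earlier images are individuals, and the type names them. The new image is an individual, a child $d$ of an individual, or a proper descendant of such a $d$. In the last case, by (F2), only $d$, the set $\tau_2(d,h(v'))$ and the kind of $h(v')$ matter. So there are polynomially many moves to inspect. The same description covers the choice of the first image.

We obtain a safety game on types, which can be constructed in exponential time. Since it is finite, Duplicator can survive $k$ rounds for every $k$ iff she wins it from some initial type. Safety games are solvable in time polynomial in their size, which proves the lemma. ∎
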